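\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{microtype}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proj}{\mathcal{P}_{\perp}}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{The Depth of the Homogeneity Trap: A R\'enyi-Entropy Law for Doubly-Stochastic Deep Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
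A deep product of doubly-stochastic matrices (DSM) eventually erases everything in its input except the mean. The depth at which this happens is usually estimated from the second singular value $\sigma_2(M)$ of one layer. We determine it for independently relabelled copies of an \textbf{arbitrary} $n\times n$ DSM $M$. Up to a factor $1\pm\eps$ and an additive constant independent of $n$ and $M$, the first depth at which every mean-zero input has shrunk by a fixed factor $\delta$ is
\[
\inf_{q>1}\ \frac{\ln n+q\ln(1/\delta)}{(q-1)H_q(M)},
\]
where $H_q$ is the R\'enyi entropy of order $q$. The depth therefore depends only on the list of entries of $M$. The reason is a \textbf{Single-Path Principle}: asymptotically, no input outlives the best single path through the network, even if it is chosen after the weights are revealed. For Sinkhorn layers with uniform random costs at temperature $T=\nu/n$, where $1\le\nu\ll\ln n/\ln\ln n$, we show that the depth is asymptotic to $\ln n/\big(\nu(2\ln\ln n-\ln\nu)\big)$. The spectral estimate is exponentially larger. At higher temperatures the depth is bounded.
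\end{abstract}

\section{Introduction}

Doubly-stochastic mixing is used in Sinkhorn attention \cite{sander} and in manifold-constrained hyper-connections \cite{mhc} because products of DSMs cannot amplify a signal. Liu \cite{liu} named the price of this stability the \emph{Homogeneity Trap}: mixing wipes out the mean-zero, or \emph{detail}, component. That paper attributes the effect to entropy, illustrates it on Sinkhorn scalings of random costs, and proposes the effective depth
\begin{equation}\label{eq:spectral}
\frac{\ln(1/\delta)}{-\ln\sigma_2(M)}.
\end{equation}
Two questions remain. How many layers can a signal really cross? And in what sense does entropy decide the answer? We settle both for the linear mixing path of a wide network whose layers are independent and treat all coordinates alike, as at a symmetric random initialization.

Earlier work gives one-sided bounds or concerns other quantities. Li, Sha and Yang \cite{lsy} bound the memory horizon through $\sigma_2$, and Lapenna, Fioresi and Gharesifard \cite{lfg} study rank decay for input-dependent attention. Second-moment calculations, familiar from gossip algorithms \cite{boyd} and carried out exactly for permuted layers in \cite{chiclana}, describe an input fixed in advance. Passing to all inputs by the Frobenius norm gives the term $q=2$ of our formula, which can be too large by a factor of order $\ln n$. The closest operator-norm result is due to Bordenave, Qiu and Zhang \cite{bqz}. They bound the powers of one randomly permuted sparse DSM from above, with a prefactor $e^{O(\sqrt{\ln n})}$. The Shannon ``entropic time'' of \cite{bcs,cdsz} measures how long a point mass takes to spread in total variation, which is a different time scale. Our formula is two-sided, has the sharp leading constant, and places no condition on the layer.

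\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{Single-Path Principle:} For any sequence of independently relabelled DSMs, of any length, we bound $\sigma_2$ of the product above and below by explicit single-path quantities (Theorem~\ref{thm:path}).
\item \textbf{Entropy Law:} We deduce the formula in the abstract, uniformly over the Birkhoff polytope (Theorem~\ref{thm:depth}). Neither $\sigma_2$ nor Shannon entropy determines the depth.
\item \textbf{Residual and Sinkhorn Layers:} A residual network with zero-diagonal mixing branches keeps a signal only as long as its skip path does (Proposition~\ref{prop:residual}). For the random Sinkhorn layers of \cite{liu}, we find the depth as a function of temperature and show that it becomes bounded at $T\asymp\ln n/(n\ln\ln n)$ (Theorem~\ref{thm:sinkhorn}).
\end{itemize}

\section{Preliminaries and Assumptions}

\subsection{Technical Assumptions}

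We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Proj=I-\frac1n\one\one^\top$. A DSM $P$ has norm one and commutes with $\Proj$, and
\begin{equation}\label{eq:entry}
\sigma_2(P)=\|P\Proj\|\ \ge\ \max_{i,j}P_{ij}-\tfrac1n .
\end{equation}

\begin{assumption}[Independent Relabelling]\label{ass}
The layers $M_1,M_2,\dots$ are arbitrary $n\times n$ DSMs, and $\Pi_1,\Pi_2,\dots$ are independent uniform permutation matrices. The network of depth $L$ is
\[
P_L=M_L\Pi_L\cdots M_1\Pi_1 .
\]
\end{assumption}

The sequence $\sigma_2(P_L)$ is non-increasing. For $\delta\in(0,1)$ the \emph{effective depth} is
\[
\Deff(\delta)=\min\{L:\ \sigma_2(P_L)\le\delta\}.
\]

\begin{remark}[Random Layers]\label{rem:random}
The permutations need not be part of the architecture. Suppose the layers are independent random DSMs, each with a law invariant under $M\mapsto QMQ^\top$ for all permutation matrices $Q$. Conjugate them by independent uniform $Q_\ell$ and put $Q_0=I$. The matrices $\Pi_\ell=Q_\ell^\top Q_{\ell-1}$ are independent and uniform. Hence the sequence $\sigma_2(M_L\cdots M_1)$ has the same law as the sequence $\sigma_2(P_L)$, and our results apply conditionally on the layers.
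\end{remark}

Permuting the rows of a layer does not change the law of the sequence $\sigma_2(P_L)$. In the proofs of Section~\ref{sec:main} we therefore assume that \emph{every entry larger than $1/2$ lies on the diagonal}.

We use negative association (NA) \cite{jp}. A uniformly permuted vector is NA, and so is a sum of independent such vectors. If $z$ is NA, then $\E\prod_jf_j(z_j)\le\prod_j\E f_j(z_j)$ for nonnegative functions $f_j$ that are all non-decreasing or all non-increasing.

\subsection{R\'enyi Entropy and Heavy Entries}

For $q>1$ put
\[
m_M(q)=\frac1n\sum_{i,j}M_{ij}^q,\qquad H_q(M)=-\frac{\ln m_M(q)}{q-1}.
\]
As $q\downarrow1$, $H_q(M)$ tends to the mean Shannon entropy of the rows.

Fix $\tau\in(0,1/2]$ and call an entry \emph{heavy} if it is at least $e^{-\tau}$. Each row and each column has at most one heavy entry. With $p_i=\max_jM_{ij}$, define for $q\ge0$
\[
m^-_M(q)=\frac1n\sum_{M_{ij}\text{ heavy}}M_{ij}^q,\qquad
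m^+_M(q)=\frac1n\sum_i\max(p_i,e^{-\tau})^q .
\]
Column maxima give the same $m_M^+$ as row maxima. For $\eps\in(0,1)$ set
\begin{equation}\label{eq:F}
F^{\pm}=\inf_{q\ge2}\Big(n^{1\pm\eps}\prod_{\ell=1}^Lm^\pm_{M_\ell}(q)\Big)^{1/q}\in[0,1].
\end{equation}
These have the form of the first-birth formula for branching random walks \cite{biggins}. They estimate the largest weight among $n$ paths that follow heavy entries. A step with no heavy entry is forbidden in $F^-$ and costs a factor $e^{-\tau}$ in $F^+$.

Finally, for a given layer we write
\[
G=M^\top M,\qquad d_j=1-G_{jj}=\sum_{k\ne j}G_{jk}=\sum_iM_{ij}(1-M_{ij}).
\]
If the largest entry of column $j$ is $1-u$, then
\begin{equation}\label{eq:d}
\max\{u,\ 2u(1-u)\}\le d_j\le2u .
\end{equation}

\section{Theoretical Analysis of Collapse in Depth}\label{sec:main}

By \eqref{eq:entry}, one heavy path keeps $\sigma_2(P_L)$ large. The work lies in the converse. An input may be spread over many coordinates and tuned to the weights, and averaging coordinates with equal values costs no energy. We show that no input can exploit this for long.

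\subsection{Detail Subspace Dynamics}

We first reduce to inputs with boundedly many possible values. Discretizations of this kind are used for the converse of the expander mixing lemma \cite{bl}; here we need one that loses no constant factor.

\begin{lemma}[Bounded Alphabet]\label{lem:net}
For every $a\in(0,1/4]$ there is an integer $K=K(a)$ with the following property. Let $\cN$ be the set of nonzero vectors with entries in $\{0,\pm\frac1K,\dots,\pm1\}$. Then for every $n$ and every DSM $P$,
\[
\sigma_2(P)\le a+\max_{x\in\cN}\frac{\|P\Proj x\|}{\|x\|}.
\]
\end{lemma}

\begin{proof}
The symmetric matrix $B=P^\top P-\frac1n\one\one^\top$ has absolute row sums at most $2$, and $z^\top Bz=\|P\Proj z\|^2$. Take a unit vector $z$ with $z^\top Bz=\sigma_2(P)^2$. Let $R=e^{8/a^2}$ and let $\xi$ be uniform on $[0,1]$. Partition the support of $z$ by the value of $\lfloor\xi+\ln|z_i|/\ln R\rfloor$.

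Indices $i,j$ are separated with probability at most $\big|\ln|z_i/z_j|\big|/\ln R$, and $|z_iz_j|\,\big|\ln|z_i/z_j|\big|\le(z_i^2+z_j^2)/2$. So for some $\xi$ the separated pairs contribute at most $2/\ln R=a^2/4$ to $z^\top Bz$. The restriction $y$ of $z$ to one of the classes then satisfies $y^\top By\ge(\sigma_2(P)^2-a^2/4)\|y\|^2$, whence $\|P\Proj y\|\ge(\sigma_2(P)-a/2)\|y\|$.

Rescale $y$ so that $\|y\|_\infty=1$. Its nonzero entries have modulus at least $1/R$. Round them toward zero to multiples of $1/K$, where $K=\lceil2R/a\rceil$. The result $x\in\cN$ has $\|x\|\le\|y\|$ and $\|x-y\|\le\frac a2\|y\|$.
\end{proof}

The next lemma is the main tool. Each coordinate carries a weight $w_j$ that records the losses along its past, and we measure a signal by $\sum_jx_j^2/w_j$. This quantity can increase only when two different coordinates of the signal meet in one row, and each meeting gains very little.

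\begin{lemma}[Weighted Energy Contraction]\label{lem:energy}
Let $0<a\le1/4$, $0<\kappa\le a^2$ and $\tau\le a\kappa^2/4$. For every layer $M$ there are nonnegative matrices $N,A$ and numbers $r_j\in[0,\kappa]$ such that:
\begin{enumerate}
\item[(i)] row $i$ of $N$ has sum at most $\max(p_i,e^{-\tau})^{2-2a}$;
\item[(ii)] $A_{jj}=0$, $\ \sum_kA_{jk}\le4r_j/a$, and $\sum_jA_{jk}\le2/a$;
\item[(iii)] for all $x\in[0,\infty)^n$ and $w\in[a,1]^n$, with $w'_i=\max\{a,(Nw)_i\}$,
\[
\sum_i\frac{(Mx)_i^2}{w_i'}\le\sum_j\frac{x_j^2}{w_j}-\frac a4\sum_jr_jx_j^2+x^\top Ax .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cS=\{j:M_{jj}\ge1-\kappa\}$ and $\gamma=a\kappa^2/2$. Define
\[
(Nw)_i=\begin{cases}M_{ii}^{2-2a}w_i,&i\in\cS,\\ e^{-\gamma}(Mw)_i,&i\notin\cS,\end{cases}
\qquad
r_j=\begin{cases}1-M_{jj},&j\in\cS,\\ \kappa d_j,&j\notin\cS.\end{cases}
\]
For $j\ne k$ put $A_{jk}=2G_{jk}/a$ if $j\in\cS$, and
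\[
A_{jk}=\frac1a\Big(2\kappa G_{jk}+\sum_{i\in\cS}M_{ij}M_{ik}\Big)\quad\text{if }j,k\notin\cS .
\]
All other entries of $A$ are zero.

Claim (i) holds because $2\tau\le\gamma$. The column bound in (ii) follows from $A_{jk}\le2G_{jk}/a$, and the row bound for $j\in\cS$ follows from \eqref{eq:d}. For $j\notin\cS$ it follows from
\[
\sum_{k\notin\cS}\sum_{i\in\cS}M_{ij}M_{ik}\le\kappa\sum_{i\in\cS}M_{ij}\le2\kappa d_j .
\]
To prove (iii), expand its left side into terms $M_{ij}M_{ik}x_jx_k/w_i'$.
\begin{enumerate}
\item \textbf{Terms with $i=j=k\in\cS$.} Each is at most $M_{jj}^{2a}x_j^2/w_j\le(1-2ar_j)x_j^2/w_j$.

\item \textbf{Terms with $i,j,k\notin\cS$.} For fixed $i$ they sum to at most $e^\gamma b_i^2/(Mw)_i$, where $b_i=\sum_{j\notin\cS}M_{ij}x_j$. We bound $b_i^2/(Mw)_i$ in two ways. By Cauchy--Schwarz it is at most $\sum_{j\notin\cS}M_{ij}x_j^2/w_j$. Alternatively, expand the square. Since $(Mw)_i\ge w_j\big(M_{ij}+a(1-M_{ij})\big)$,
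\[
\frac{M_{ij}^2}{(Mw)_i}\le\frac{M_{ij}}{w_j}\big(1-a(1-M_{ij})\big),
\]
and for the cross terms we use $(Mw)_i\ge a$. Averaging the two bounds with weights $1-\kappa$ and $\kappa$ gives
\[
\frac{b_i^2}{(Mw)_i}\le\sum_{j\notin\cS}M_{ij}\big(1-\kappa a(1-M_{ij})\big)\frac{x_j^2}{w_j}
+\frac\kappa a\sum_{\substack{j,k\notin\cS\\ j\ne k}}M_{ij}M_{ik}x_jx_k .
\]

\item \textbf{Other terms with $j=k$.} Here $i\ne j$ and at least one of $i,j$ lies in $\cS$, so $M_{ij}\le\kappa\le a^2$. The term is at most $aM_{ij}x_j^2/w_j$.

\item \textbf{Other terms with $j\ne k$.} Use $w_i'\ge a$. Since $e^\gamma\le2$, these terms and the cross terms of step 2 sum to at most $x^\top Ax$.
\end{enumerate}
For $j\in\cS$, the total coefficient of $x_j^2/w_j$ is at most $1-2ar_j+ar_j$. For $j\notin\cS$, since $a\le1-\kappa a$, it is at most
\[
e^\gamma\sum_iM_{ij}\big(1-\kappa a(1-M_{ij})\big)=e^\gamma(1-ar_j)\le e^{-ar_j/2}\le1-ar_j/4 .
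\]
Here we used $r_j\ge\kappa^2$, which follows from \eqref{eq:d}. As $w_j\le1$, this proves (iii).
\end{proof}

\subsection{Finite-$n$ Collapse via Single Paths}

Fix $a\in(0,1/4]$, and let $K$ and $\cN$ be as in Lemma~\ref{lem:net}. As is usual in non-asymptotic random matrix theory \cite{rv}, we treat sparse and spread-out inputs separately.

\begin{lemma}[Sparse Inputs]\label{lem:sparse}
There are $\eta,\tau_1>0$, depending only on $a$, such that the following holds for $\tau\le\tau_1$. With probability at least $1-n^{-\eps}-3/n$, every $x\in\cN$ with at most $\eta n$ nonzero entries satisfies
\[
\|P_Lx\|^2\le(1+a)\big(a+(F^+)^{2-2a}\big)\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\kappa=a^2/(192K^2)$ and $\tau_1=a\kappa^2/4$. For $\rho\in(0,1)$ let $\lambda=\lambda(\rho)=3K^2a^{-1}\ln(1/\rho)$. Choose $\eta\le1/(eK)$ so that
\begin{equation}\label{eq:eta}
128\lambda\sqrt\rho/a\le a^2/(2K^2)\qquad\text{for all }\rho\le\eta .
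\end{equation}
Replacing $x$ by $|x|$, we may assume $x\ge0$. Let $s\le\eta n$ be the size of its support and let $\rho=s/n$. The vectors $x^\ell=P_\ell x$ lie in $[0,1]^n$, have coordinate sum at most $s$, and have non-increasing norms. Also $\|x\|^2\ge s/K^2$.

Let $N_\ell$ be the matrix of Lemma~\ref{lem:energy} for $M_\ell$, and define
\[
w^0=\one,\qquad w^\ell=\max\{a,\ N_\ell\Pi_\ell w^{\ell-1}\},\qquad \cE_\ell=\sum_i(x_i^\ell)^2/w_i^\ell ,
\]
with the maximum taken entrywise. The weights lie in $[a,1]$ and do not depend on $x$.

Condition on $\Pi_1,\dots,\Pi_{\ell-1}$ and suppose that $\|x^{\ell-1}\|^2\ge a^2s/K^2$. Let $z=\Pi_\ell x^{\ell-1}$, let $A$ and $r_j$ belong to $M_\ell$, and put $\bar r=\sum_jr_j$. Lemma~\ref{lem:energy} gives
\[
\cE_\ell-\cE_{\ell-1}\le-\frac a4\sum_jr_jz_j^2+z^\top Az .
\]
\begin{enumerate}
\item \textbf{Dissipation.} We have $\lambda a/2\ge1$, and $e^{-y}\le1-y/2$ on $[0,1]$. By NA,
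\[
\E\exp\Big(-\frac{\lambda a}2\sum_jr_jz_j^2\Big)\le\prod_j\E e^{-r_jz_j^2}\le\exp\Big(-\frac{a^2\rho\bar r}{2K^2}\Big).
\]

\item \textbf{Collisions.} Let $I$ be a uniform set of $\lceil n/2\rceil$ indices. For $j\ne k$ we have $\PP(j\in I,k\notin I)\ge1/4$. By Jensen's inequality,
\[
\E e^{2\lambda z^\top Az}\le\max_I\ \E\exp\Big(\sum_{j\in I}c_jz_j\Big),\qquad c_j=8\lambda\sum_{k\notin I}A_{jk}z_k .
\]
Note that $c_j\le32\lambda\kappa/a=\frac12\ln(1/\rho)$. Given $(z_k)_{k\notin I}$, the remaining coordinates are uniformly permuted and have mean at most $2\rho$. By NA and the bound $e^{cy}\le1+yce^c$ for $y\in[0,1]$, the conditional expectation is at most
\[
\exp\Big(2\sqrt\rho\sum_{j\in I}c_j\Big)\le\exp\Big(\sum_kb_kz_k\Big),\qquad b_k=16\lambda\sqrt\rho\sum_jA_{jk}.
\]
By \eqref{eq:eta}, $b_k\le1$, so $e^{b_kz_k}\le1+2b_kz_k$. Using NA and \eqref{eq:eta} again,
\[
\E e^{2\lambda z^\top Az}\le\exp\Big(2\rho\sum_kb_k\Big)\le\exp\Big(\frac{128\lambda\rho^{3/2}\bar r}a\Big)\le\exp\Big(\frac{a^2\rho\bar r}{2K^2}\Big).
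\]

\item \textbf{Union Bound.} By steps 1 and 2 and Cauchy--Schwarz, the conditional mean of $e^{\lambda(\cE_\ell-\cE_{\ell-1})}$ is at most $1$. Since the norms are non-increasing, iteration gives
\[
\E\big[e^{\lambda(\cE_L-\cE_0)};\ \|x^L\|^2\ge a^2s/K^2\big]\le1 .
\]
So outside an event of probability $e^{-\lambda as/K^2}=\rho^{3s}$, either $\|x^L\|^2\le a^2\|x\|^2$ or $\cE_L\le(1+a)\|x\|^2$. In both cases
\[
\|x^L\|^2\le(1+a)\|x\|^2\max_iw_i^L .
\]
At most $(eK/\rho)^s\le\rho^{-2s}$ nonnegative vectors of $\cN$ have support size $s$. The total failure probability is at most $\sum_{s\le\eta n}(s/n)^s\le\frac1n\sum_{s\ge1} se^{1-s}\le3/n$.

\item \textbf{Size of the Weights.} Let $v^0=\one$ and $v^\ell=N_\ell\Pi_\ell v^{\ell-1}$. The row sums of $N_\ell$ are at most $1$, so $w^\ell\le a\one+v^\ell$ by induction. Fix $q\ge2$ and put $p=q/(2-2a)\ge1$. Each coordinate of $\Pi_\ell v^{\ell-1}$ is a uniform sample from the coordinates of $v^{\ell-1}$. Jensen's inequality in each row and Lemma~\ref{lem:energy}(i) give
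\[
\E\sum_i(v_i^\ell)^p\le m^+_{M_\ell}(q)\ \E\sum_i(v_i^{\ell-1})^p .
\]
Hence $\max_iv_i^L>\big(n^{1+\eps}\prod_\ell m^+_{M_\ell}(q)\big)^{(2-2a)/q}$ has probability at most $n^{-\eps}$. Along a minimizing sequence of $q$ in \eqref{eq:F}, this gives $\PP\big(\max_iv_i^L>(F^+)^{2-2a}\big)\le n^{-\eps}$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Spread-Out Inputs]\label{lem:dense}
For every $\eta>0$ there is $\tau_2=\tau_2(a,\eta)>0$ such that the following holds for $\tau\le\tau_2$. With probability at least $1-2^{-n}$, every $x\in\cN$ with more than $\eta n$ nonzero entries satisfies
\[
\|P_L\Proj x\|\le\max\big\{a,\ e^{a/2}(F^+)^{(1-a)^3}\big\}\|x\| .
\]
\end{lemma}

\begin{proof}
Let $C_0$ be the constant of Lemma~\ref{lem:tail} in Appendix~\ref{app:conc}. Put
\[
\beta=\frac{a^2\eta}{K^2},\qquad\chi=\frac{\ln(4K+2)}a,\qquad\theta=\frac{a\beta^2}{2C_0\chi},\qquad\tau_2=\min\{a\theta,a/4\}.
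\]
For a layer $M$, define a positive semidefinite $B$ by $B^2=\min(I-G,\theta)$, with the minimum applied to eigenvalues. Let $h=\operatorname{tr}B^2$, and write $h_\ell$ for its value at $M_\ell$.
\begin{enumerate}
\item \textbf{Trace of the Truncation.} For $c\in(0,1]$ and $z\ge0$ we have $\min(z,\theta)\ge cz-c^2z^2/(4\theta)$. Also $((I-G)^2)_{jj}\le2d_j^2$. Choosing $c$ with $cd_j=\min(d_j,2a\theta)$ gives
\[
(B^2)_{jj}\ge(1-a)\min(d_j,2a\theta).
\]
Write the maximum of column $j$ as $1-u=e^{-Y_j}$. By \eqref{eq:d}, $d_j\ge2(1-u)^2Y_j\ge2(1-a)Y_j$ if $u\le a/2$, and $d_j\ge a/2\ge2\tau$ otherwise. So $h\ge2(1-a)^2\sum_j\min(Y_j,\tau)$. By Jensen's inequality, $m_M^+(q)^{1/q}\ge\exp\big(-\frac1n\sum_j\min(Y_j,\tau)\big)$ for every $q\ge2$. Therefore
\begin{equation}\label{eq:trace}
\exp\Big(-\frac1n\sum_\ell h_\ell\Big)\le(F^+)^{2(1-a)^2}.
\end{equation}

\item \textbf{One Layer.} Let $y\in[-2,2]^n$ satisfy $y\perp\one$ and $\|y\|^2\ge\beta n$, and put $Z=\|B\Pi y\|^2$. Then
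\[
\|M\Pi y\|^2\le\|y\|^2-Z\le\|y\|^2e^{-Z/\|y\|^2}.
\]
Since $B\one=0$, we have $\E Z=h\|y\|^2/(n-1)$. Thus $\|B\|^2\le\min(\theta,h)\le\min(\theta,\E Z/\beta)$. Apply Lemma~\ref{lem:tail} with $\lambda=\chi n/\|y\|^2\le\chi/\beta$. By the choice of $\theta$, its second-order term is at most $a\lambda\E Z$. Hence
\[
\E\big(\|M\Pi y\|/\|y\|\big)^{2\chi n}\le e^{-(1-a)\chi h}.
\]

\item \textbf{Union Bound.} The vectors $y^\ell=P_\ell\Proj x$ lie in $[-2,2]^n$, are orthogonal to $\one$, and have non-increasing norms. Iterating step 2 gives
\[
\E\big[(\|y^L\|/\|x\|)^{2\chi n};\ \|y^L\|^2\ge\beta n\big]\le\exp\Big(-(1-a)\chi\sum_\ell h_\ell\Big).
\]
So outside an event of probability $e^{-a\chi n}=(4K+2)^{-n}$, either $\|y^L\|^2<\beta n\le a^2\|x\|^2$, or
\[
\|y^L\|^2\le e^a\exp\Big(-\frac{1-a}n\sum_\ell h_\ell\Big)\|x\|^2 .
\]
Now use \eqref{eq:trace} and $|\cN|\le(2K+1)^n$.\qedhere
\end{enumerate}
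\end{proof}

\begin{theorem}[Single-Path Principle]\label{thm:path}
For every $\eps\in(0,1)$ there are $\tau>0$ and $n_0$ with the following property. For all $n\ge n_0$, all $L\ge1$ and all DSMs $M_1,\dots,M_L$, with probability at least $1-2n^{-\eps}$,
\[
F^--\eps\ \le\ \sigma_2(P_L)\ \le\ F^++\eps .
\]
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \textbf{Upper Bound.} Combine Lemmas~\ref{lem:net}, \ref{lem:sparse} and~\ref{lem:dense}, noting that $\|P_L\Proj x\|\le\|P_Lx\|$. As $a\to0$, the resulting bound tends to $F^+$, uniformly over $F^+\in[0,1]$. Fix $a$ so that the excess is at most $\eps$, and take $\tau\le\min(\tau_1,\tau_2)$. The failure probability is at most $n^{-\eps}+3/n+2^{-n}$.

\item \textbf{Path Weights.} For the lower bound we may assume $F^-=e^{-t}>\eps$. Let $Y_\ell(j)=-\ln(M_\ell)_{jj}$ if this entry is heavy, and $Y_\ell(j)=\infty$ otherwise. Let $\pi_\ell(i)$ be the coordinate to which $\Pi_\ell\cdots\Pi_1$ sends $i$. The permutations $\pi_\ell$ are independent and uniform. Column $i$ of $P_L$ has an entry of size at least $e^{-S_i}$, where $S_i=\sum_\ell Y_\ell(\pi_\ell(i))$. The function
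\[
\Lambda(q)=-\ln\E[e^{-qS_1};S_1<\infty]=-\sum_\ell\ln m^-_{M_\ell}(q)
\]
is finite, smooth, nonnegative and non-decreasing on $[0,\infty)$. By \eqref{eq:F}, $\Lambda(q)\le(1-\eps)\ln n+(q+2)t$ for all $q\ge0$.

\item \textbf{Exponential Tilting.} Put $t'=t+\eps/4$, and let $q_*$ maximize $\Lambda(q)-qt'$ on $[0,\infty)$. The maximum is nonnegative, so $q_*\le(4/\eps)\ln n$ for large $n$. Moreover $\Lambda'(q_*)\le t'$, with equality unless $q_*=0$.

Tilt the law by $e^{-q_*S_1}$ on the event $S_1<\infty$. The summands of $S_1$ remain independent and now lie in $[0,\tau]$. Their sum has mean $\Lambda'(q_*)$ and variance at most $\tau t'$. If $\tau$ is small in terms of $\eps$, Chebyshev's inequality gives $|S_1-\Lambda'(q_*)|\le\eps^2/8$ with tilted probability at least $3/4$. Undoing the tilt,
\[
\PP(S_1\le t+\eps/2)\ge\tfrac34\exp\big(-\Lambda(q_*)+q_*t'-q_*\eps^2/8\big)\ge\tfrac34\eps^2n^{-1+\eps/2}.
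\]

\item \textbf{Existence of a Path.} The vector $(S_i)$ is NA; for this purpose $\infty$ may be replaced by a large finite value. So some $S_i$ is at most $t+\eps/2$, except with probability $\exp(-\frac34\eps^2n^{\eps/2})$. By \eqref{eq:entry}, $\sigma_2(P_L)\ge e^{-\eps/2}F^--1/n\ge F^--\eps$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Effective Depth and R\'enyi Entropy}

When all layers have the same entries, the gap between $F^-$ and $F^+$ amounts to a negligible change of depth.

\begin{theorem}[Entropy Law for the Effective Depth]\label{thm:depth}
For all $\delta,\eps\in(0,1)$ there are $C,c,n_0>0$ with the following property. Let $n\ge n_0$, and let $M$ be any $n\times n$ DSM other than a permutation matrix. Suppose that every layer has the same multiset of entries as $M$. Put
\[
D_*=\inf_{q>1}\frac{\ln n+q\ln(1/\delta)}{(q-1)H_q(M)} .
\]
Then, with probability at least $1-n^{-c}$,
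\[
|\Deff(\delta)-D_*|\le\eps D_*+C .
\]
\end{theorem}

\begin{proof}
Let $t=\ln(1/\delta)$, $\zeta=\eps/10$, $g(q)=\ln n+qt$ and $q_0=(\zeta/t)\ln n$. We apply Theorem~\ref{thm:path} with an accuracy $\eps_1\le\zeta$ so small that $\delta^{1+\zeta}+\eps_1\le\delta<\delta^{1-\zeta}-\eps_1$. This fixes $\tau$. Write $m=m_M$, $m^\pm=m^\pm_M$, $\psi=-\ln m=(q-1)H_q$ and $\psi^\pm=-\ln m^\pm$. The functions $\psi,\psi^\pm$ are non-decreasing in $q$.
\begin{enumerate}
\item \textbf{Comparison.} Let $q\ge q_0$ and $\xi=e^{-\tau(q-1)}$. The total mass of the non-heavy entries and the number of rows with no heavy entry are both at most $n(1-m^-(q))$. Since also $m^-\le m$,
\[
m\le m^-+\xi(1-m^-),\qquad m^+\le m+\xi(1-m).
\]
The function $z+\xi(1-z)$ is increasing, and for $z\in[\sqrt\xi,1]$ it is at most $ze^{\sqrt\xi(1-z)}\le z^{1-\sqrt\xi}$. So for all $z\in[0,1]$,
\[
-\ln\big(z+\xi(1-z)\big)\ge(1-\sqrt\xi)\min\{-\ln z,\ \tau(q-1)/2\}.
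\]
For large $n$ we have $q_0\ge2$ and $\sqrt\xi\le\zeta$. Since $g(q)\le(1+1/\zeta)qt$, there is $C_1=C_1(\delta,\eps)$ such that $L\tau(q-1)/2\ge2g(q)$ whenever $L\ge C_1$. For such $L$ and all $q\ge q_0$,
\begin{equation}\label{eq:compare}
L\psi^+\ge(1-\zeta)\min\{L\psi,2g\},\qquad L\psi\ge(1-\zeta)\min\{L\psi^-,2g\}.
\end{equation}

\item \textbf{Collapse.} Let $L=\lceil\max\{C_1,(1+\eps)D_*\}\rceil$. Some $q_1>1$ has $L\psi(q_1)\ge(1+5\zeta)g(q_1)$. For $q=\max(q_0,q_1)$ we have $g(q)\le(1+\zeta)g(q_1)$. So \eqref{eq:compare} gives
\[
L\psi^+(q)\ge\frac{(1-\zeta)(1+5\zeta)}{1+\zeta}\,g(q)\ge(1+\zeta)g(q).
\]
Hence $F^+\le\delta^{1+\zeta}$, and $\sigma_2(P_L)\le\delta$ on the event of Theorem~\ref{thm:path}.

\item \textbf{Survival.} Let $L=\lfloor(1-\eps)D_*\rfloor$. If $L<C_1$, the lower bound holds with $C=C_1+1$. Otherwise use $L\psi\le(1-\eps)g$ in \eqref{eq:compare} to get $L\psi^-(q)\le\frac{1-\eps}{1-\zeta}g(q)$ for $q\ge q_0$. By monotonicity, for all $q\ge2$,
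\[
L\psi^-(q)\le\frac{(1-\eps)(1+\zeta)}{1-\zeta}\,g(q)\le(1-\zeta)g(q).
\]
Hence $F^-\ge\delta^{1-\zeta}$, and $\sigma_2(P_L)>\delta$ on the event of Theorem~\ref{thm:path}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Spectrum and Shannon Entropy]
Fix $\delta$ and let $n\to\infty$. The following three layers all have $\sigma_2(M)=1$, so \eqref{eq:spectral} is infinite for each.
\begin{itemize}
\item Let $M$ be a direct sum of $2\times2$ averaging blocks. Then $H_q=\ln2$ and $D_*=\log_2(1/\delta)$. One bit of entropy per row already makes the depth bounded.
\item Let $M$ fix $k=\lfloor n/\ln n\rfloor$ coordinates and average all the others. The mean Shannon entropy is $(1-o(1))\ln n$, which is almost maximal. But $m_M(q)\ge k/n$, with asymptotic equality at $q=3$. So $\Deff\sim\ln n/\ln\ln n$, which diverges.
\item Let $M$ average one pair, so that the network is the repeated averaging process. Then $m_M(q)=1-(2-2^{2-q})/n$, and $q=\sqrt{\ln n}$ is asymptotically optimal. The operator norm has a cutoff at $\frac12n\ln n$. The $\ell^1$ cutoff of \cite{cdsz} comes later, at $\frac12n\log_2n$.
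\end{itemize}
\end{remark}

\section{Extension to Residual and Sinkhorn Layers}

\subsection{Residual Mixing and the Skip Path}

Liu \cite{liu} argues that residual connections only replace collapse by \emph{identity stagnation}. For residual layers that are themselves doubly stochastic, the entropy law gives a precise statement of this kind. The signal lasts as long as the skip path, whose weight is $(1-\alpha)^L$, and the choice of branch does not matter.

\begin{proposition}[Depth of Residual Layers]\label{prop:residual}
Let $M=(1-\alpha)I+\alpha S$, where $0<\alpha\le1/2$ and $S$ is any DSM with zero diagonal. Then
\[
D_*=\frac{\ln(1/\delta)}{-\ln(1-\alpha)} .
\]
In particular, if $n\to\infty$ and $\alpha\to0$, then $\alpha\Deff(\delta)\to\ln(1/\delta)$ in probability, uniformly in $S$.
\end{proposition}

\begin{proof}
Every row has maximum $1-\alpha$, so $(1-\alpha)^q\le m_M(q)\le(1-\alpha)^{q-1}$. The first inequality bounds $D_*$ from below. The second gives the matching upper bound as $q\to\infty$. Now apply Theorem~\ref{thm:depth}.
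\end{proof}

\subsection{Depth versus Sinkhorn Temperature}

We turn to the ensemble simulated in \cite[Algorithm~1]{liu}, with the scaling run to convergence. Draw independent costs $U_{ij}$ uniformly from $[0,1]$, and let $M$ be the doubly-stochastic scaling of $(e^{-U_{ij}/T})$. Put $\nu=nT$. For $T\le1$, this is the expected number of costs below $T$ in a row.

Scaling limits of Sinkhorn-rescaled random matrices are studied in \cite{dlp}. Theorem~\ref{thm:path} calls for something different, namely the frequency of rare entries close to one. Let $\varphi(u)$ be the fraction of rows of $M$ that contain an entry of size at least $1-u$.

\begin{proposition}[Near-Unit Entries]\label{prop:entries}
For every $\zeta\in(0,1/2)$ there are $u_0\in(0,1/2)$ and $n_0$ such that the following hold whenever $n\ge n_0$, $1/n\le T\le4/\ln n$ and $0<u\le u_0$.
\begin{enumerate}
\item[(a)] $\E\varphi(u)\le(u^2/\nu)^{(1-\zeta)\nu}+n^{-2}$.
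\item[(b)] If $\nu\ln(\nu/u^2)\le\frac1{10}\ln n$, then $\varphi(u)\ge(u^2/\nu)^{(1+\zeta)\nu}$ with probability at least $1-2n^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:sinkhorn}.
\end{proof}

\begin{theorem}[Effective Depth of Sinkhorn Networks]\label{thm:sinkhorn}
Let the layers be independent copies of $M$, with $\nu=nT\ge1$. Fix $\delta\in(0,1)$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\nu=o(\ln n/\ln\ln n)$, then, in probability,
\[
\Deff(\delta)=(1+o(1))\,\frac{\ln n}{\nu\,(2\ln\ln n-\ln\nu)} .
\]
In the same range, $\sigma_2(M)\ge1-n^{-1/(21\nu)}$ with probability tending to one.
\item[(ii)] If $\nu\ge c\ln n/\ln\ln n$ for a fixed $c>0$, then $\Deff(\delta)\le C(c,\delta)$ with probability tending to one.
\end{enumerate}
\end{theorem}

For constant $\nu$, the estimate \eqref{eq:spectral} is thus at least a power of $n$, while the true depth is of order $\ln n/\ln\ln n$.

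\begin{proof}
By Remark~\ref{rem:random} we may apply Theorem~\ref{thm:path} conditionally on the layers. Fix $\zeta\in(0,1/5]$ and use that theorem with $\eps<\min\{\zeta,\ \delta-\delta^2,\ (1-\delta)/2\}$. It then suffices to show $F^+\le\delta^2$ for collapse and $F^-\ge(1+\delta)/2$ for survival. For $u\le1-e^{-\tau}$,
\begin{equation}\label{eq:phi}
m_M^-(q)\ge\varphi(u)(1-u)^q,\qquad m_M^+(q)\le\varphi(u)+e^{-qu}.
\end{equation}
For (i), put $t=\ln(1/\delta)$, $\Gamma=2\ln\ln n-\ln\nu$ and $L_*=\ln n/(\nu\Gamma)$. Then $\Gamma\asymp\ln\ln n$ and $L_*\to\infty$. If $u=b/L_*$ for a constant $b>0$, then $u\to0$ and
\[
\ln(\nu/u^2)=\Gamma-2\ln(b\Gamma)=(1+o(1))\Gamma .
\]
\begin{enumerate}
\item \textbf{Collapse.} Take $q=(\zeta/t)\ln n$ and $b=t/\zeta$, so that $qu=\nu\Gamma$. By \eqref{eq:phi} and Proposition~\ref{prop:entries}(a), $\E m_M^+(q)\le e^{-(1-2\zeta)\nu\Gamma}$ for large $n$. For $L=\lceil(1+10\zeta)L_*\rceil$, independence gives $\E\prod_\ell m^+_{M_\ell}(q)\le n^{-1-4\zeta}$. With probability tending to one the product is at most $n^{-1-3\zeta}$, and then $F^+\le n^{-2\zeta/q}=\delta^2$.

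\item \textbf{Survival.} Take $b=(1-\delta)/2$ and $L=\lfloor(1-3\zeta)L_*\rfloor\le\ln n$. By Proposition~\ref{prop:entries}(b), with probability tending to one all $L$ layers have $\varphi(u)\ge e^{-(1+2\zeta)\nu\Gamma}$. The product of these fractions is at least $n^{-1+\zeta}$. By \eqref{eq:phi}, $F^-\ge(1-u)^L\ge(1+\delta)/2$. Since $\zeta$ is arbitrary, the formula in (i) follows.

\item \textbf{One Layer.} Take $u=\sqrt\nu\,n^{-1/(20\nu)}=n^{-(1+o(1))/(20\nu)}$, which tends to zero. Proposition~\ref{prop:entries}(b) gives $\varphi(u)>0$ with probability tending to one. Then \eqref{eq:entry} gives $\sigma_2(M)\ge1-2u\ge1-n^{-1/(21\nu)}$.

\item \textbf{Higher Temperatures.} For (ii), take $q=\ln n$ and $u=\min\{u_0,1-e^{-\tau}\}$. If $T\le4/\ln n$, Proposition~\ref{prop:entries}(a) gives $\E\varphi(u)\le n^{-c/2}+n^{-2}$. If $T>4/\ln n$, sum the inequality $M_{ij}M_{kl}\le e^{2/T}M_{il}M_{kj}$ over $k,l$. This gives $M_{ij}\le n^{-1/2}$, so $\varphi(u)=0$. In both cases $\E m_M^+(q)\le n^{-c'}$ for some $c'=c'(c,\delta)>0$. By Markov's inequality, $F^+\le e^{3-c'L}$ with probability at least $1-1/n$. This is at most $\delta^2$ for a constant $L$.\qedhere
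\end{enumerate}
\end{proof}

\section{Conclusion}

Under independent relabelling, entropy does determine the depth of the Homogeneity Trap, through the R\'enyi entropies of the layer. A signal survives as long as some single path retains its weight, and no arrangement of the entries prolongs its life to leading order.

The results concern the linear mixing path, a fixed tolerance $\delta$ and large width. The constants are far too large to make predictions at small widths. Trained, weight-tied and input-dependent layers fall outside Assumption~\ref{ass}. For Sinkhorn layers with $T<1/n$, Theorem~\ref{thm:path} still applies, but we have not evaluated it.

\begin{appendices}

\section{Concentration for Permuted Vectors}\label{app:conc}

We use Talagrand's inequality in the form of \cite[Theorem~3.1]{acw}. There is an absolute $c>0$ such that, for $y\in[0,1]^n$, a convex $b$-Lipschitz function $f$ on $[0,1]^n$ and $s>0$,
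\[
\PP\big(|f(\Pi y)-\E f(\Pi y)|\ge s\big)\le2e^{-cs^2/b^2}.
\]

\begin{lemma}[Lower Tail of a Quadratic Form]\label{lem:tail}
There is an absolute constant $C_0$ such that, for every $y\in[-2,2]^n$, every matrix $B$ and every $\lambda\ge0$, the variable $Z=\|B\Pi y\|^2$ satisfies
\[
\E e^{-\lambda Z}\le\exp\Big(-\lambda\E Z+C_0\lambda^2\|B\|^2\big(\E Z+\|B\|^2\big)\Big).
\]
\end{lemma}

\begin{proof}
Write $\sqrt Z=\mu+W$ with $\mu=\E\sqrt Z$. After rescaling, the inequality above shows that $W$ is subgaussian. Thus $\E e^{sW}\le e^{Cs^2\|B\|^2}$ for all real $s$, and $\E W^4\le C\|B\|^4$. By Cauchy--Schwarz and $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\begin{align*}
\E e^{-\lambda Z}&\le e^{-\lambda\mu^2}\big(\E e^{-4\lambda\mu W}\big)^{1/2}\big(\E e^{-2\lambda W^2}\big)^{1/2}\\
&\le\exp\big(-\lambda\mu^2+8C\lambda^2\mu^2\|B\|^2-\lambda\E W^2+C\lambda^2\|B\|^4\big).
\end{align*}
Finally, $\mu^2+\E W^2=\E Z$.
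\end{proof}

\section{Near-Unit Entries of Sinkhorn Layers}\label{app:sinkhorn}

We prove Proposition~\ref{prop:entries}. Put $\eta=\zeta/12<1/24$ and $E_{ij}=U_{ij}/T$. Throughout, $n$ is large, $1/n\le T\le4/\ln n$, and constants depend only on $\eta$. Put $\lambda=\ln(\nu/u^2)$. By choosing $u_0$ small we may assume that $\lambda$ exceeds any given constant. By symmetry,
\[
\E\varphi(u)=n\,\PP(M_{11}\ge1-u).
\]

\subsection{Regularity of the Potentials}

The use of expansion to bound dual potentials in (R4) follows work on the random assignment problem \cite{fs}.

\begin{lemma}[Regular Potentials]\label{lem:regular}
Let $m\in\{n-1,n\}$. With probability at least $1-n^{-3}$, the doubly-stochastic scaling of an $m\times m$ array $(e^{-E_{ij}})$ can be written as $M'_{ij}=\nu^{-1}e^{f_i-g_j-E_{ij}}$, where:
\begin{enumerate}
\item[(R1)] $|f_i|\le C$ for all but $\eta n$ rows, and $|g_j|\le C$ for all but $\eta n$ columns; we call the rows and columns that satisfy these bounds \emph{good};
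\item[(R2)] $\sum_{I\times J}M'_{ij}\ge c_1n$ whenever $|I|,|J|\ge2\eta n$;
\item[(R3)] $\sum_i(f_i)_++\sum_j(-g_j)_+\le n(C'+2\eta\ln\nu)$;
\item[(R4)] all $|f_i|$ and $|g_j|$ are at most $\ln^4n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The following events and their transposes all hold with probability at least $1-n^{-3}$.
\begin{enumerate}
\item[(E1)] $\sum_{ij}e^{-E_{ij}}\le2\nu n$. The mean is at most $\nu n$, so Chernoff's bound applies.
\item[(E2)] $\sum_{I\times J}e^{-E_{ij}}\ge c_0\nu n$ whenever $|I|,|J|\ge\eta n/3$. The number of entries of $I\times J$ with $E_{ij}\le144/\eta^2$ has mean at least $16\nu n$. It is below $8\nu n$ with probability at most $e^{-2n}$, and there are at most $4^n$ pairs $I,J$.
\item[(E3)] $\sum_j\min_{i\in I}E_{ij}\le8n$ whenever $|I|\ge n/2$. The minima are independent, and each satisfies $\E e^{\min/4}\le2$. For a fixed $I$ the failure probability is at most $2^ne^{-2n}$.
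\item[(E4)] In the bipartite graph of entries with $E_{ij}\le\ln^2n$, any $k\le n/4$ rows have at least $2k$ neighbours. The failure probability is at most $\sum_{k\ge1}n^{3k}e^{-k(\ln^2n)/3}$.
\end{enumerate}
Shift $f$ and $g$ by a common constant so that the $\lceil\eta n/3\rceil$-th smallest $g_j$ is zero. Choose $C_1$ with $c_0e^{C_1}>1$ and $2e^{-C_1}\le\eta/3$. The total mass of $M'$ is at most $n$, so by (E2) fewer than $\eta n/3$ rows have $f_i>C_1$.

The rows with $f_i<-C_1$ send mass at most $\eta n/3$ to columns with $g_j<0$. By (E1) they send at most $2e^{-C_1}n$ to the other columns. So there are at most $2\eta n/3$ such rows. In the same way, the columns with $g_j>2C_1$ receive at most $\eta n/3$ from rows with $f_i>C_1$ and at most $2e^{-C_1}n$ from the rest. This proves (R1) with $C=2C_1$. Applying (E2) to good rows and columns gives (R2).

For a column that is not good, $M'_{ij}\le1$ gives $-g_j\le\ln\nu+C+\min_{i\text{ good}}E_{ij}$. Sum this using (E3), and argue in the same way for rows. This proves (R3).

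By the theorems of Birkhoff and Carath\'eodory, some permutation $\pi$ has $M'_{i\pi(i)}\ge n^{-2}$ for all $i$. Hence
\begin{equation}\label{eq:match}
f_i\ge g_{\pi(i)}-2\ln n .
\end{equation}
Suppose that $k\le n/4$ rows have $f_i\ge y$. By (E4) and $M'_{ij}\le1$, at least $2k$ columns have $g_j\ge y-\ln^2n-\ln\nu$. By \eqref{eq:match}, at least $2k$ rows have $f_i\ge y-2\ln^2n$. Starting from the largest $f_i$, at most $\log_2n$ doublings reach a good row. So $\max_if_i\le C+3\ln^3n$. Symmetrically, $\min_jg_j\ge-C-3\ln^3n$. With \eqref{eq:match}, these bounds prove (R4).
\end{proof}

From now on, $M'$, $f$ and $g$ belong to the minor obtained by deleting row $1$ and column $1$. This minor is independent of the deleted entries. We call it \emph{regular} if (R1)--(R4) hold. Let $m=n-1$, and let $V$ be the disjoint union of the rows and columns of the minor. Write the potentials of the full matrix $M$ as $f_1,g_1$ and $f_i+\omega_i$, $g_j+\omega_j$, where $\omega$ is a function on $V$. Thus $M_{ij}=M'_{ij}e^{\omega_i-\omega_j}$ on the minor. With $v=1-M_{11}$ and sums taken over the minor,
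\begin{equation}\label{eq:margins}
\sum_j(M-M')_{ij}=-M_{i1},\qquad\sum_i(M-M')_{ij}=-M_{1j},\qquad\sum_iM_{i1}=\sum_jM_{1j}=v .
\end{equation}

\subsection{Proof of Part (a)}

Condition on a regular minor.

\paragraph{An expanding core.} View $M'$ as a weighted bipartite graph on $V$. Every vertex has weighted degree $1$. Let $\partial S$ be the weight of the edges leaving $S$, and put $c=\min(\eta,c_1)$.

Suppose that $S$ consists of rows $I$ and columns $J$, and that $8\eta n\le|S|\le3m/2$. Then $\partial S\ge cn$. Indeed, $\partial S\ge\big||I|-|J|\big|$ always holds. If this difference is below $\eta n$, then (R2) applies to $I$ and the complement of $J$.

Let $S_0$ be a largest set with $|S_0|\le3m/2$ and $\partial S_0\le c|S_0|/2$; it may be empty. The previous paragraph shows that $|S_0|<8\eta n$. Put $V_0=V\setminus S_0$. For $S\subset V_0$ with $1\le|S|\le m$, maximality gives $\partial(S\cup S_0)>c(|S|+|S_0|)/2$. Hence
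\begin{equation}\label{eq:core}
\text{the weight between $S$ and $V_0\setminus S$ exceeds }c|S|/2 .
\end{equation}

\paragraph{Stability on the core.} We claim that if $v\le c^2/80$, then $\omega$ oscillates by at most $1$ on $V_0$. Consider a cut between $\{\omega\ge y\}$ and its complement. The sign of $M_{ij}-M'_{ij}$ is that of $\omega_i-\omega_j$, so \eqref{eq:margins} gives
\[
\sum_{ij\text{ crossing}}|M_{ij}-M'_{ij}|=\sum_{j:\,\omega_j\ge y}M_{1j}-\sum_{i:\,\omega_i\ge y}M_{i1}\le v .
\]
Suppose that $k=|\{\omega\ge y\}\cap V_0|$ lies in $[1,m]$, and put $\Delta=8v/(ck)\le1$. An edge with $|\omega_i-\omega_j|>\Delta$ has $|M_{ij}-M'_{ij}|\ge M'_{ij}\Delta/2$. Crossing edges of this kind therefore have total weight at most $ck/4$. By \eqref{eq:core}, lowering $y$ by $\Delta$ adds at least $ck/4$ vertices of $V_0$.

Start from the maximum of $\omega$ on $V_0$. After a total drop of at most
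\[
\frac{8v}c\sum_{l\ge0}(1+c/4)^{-l}\le\frac{40v}{c^2}\le\frac12,
\]
the level set contains more than $m$ vertices of $V_0$. The same argument works upward from the minimum. Since $|V_0|\le2m$, the two sets meet, which proves the claim.

\paragraph{Negative moments.} Let $I$ and $J$ now be the good rows and good columns in $V_0$. They depend only on the minor, and each has size at least $(1-10\eta)n$. Put
\[
X=\sum_{j\in J}e^{-E_{1j}},\qquad X'=\sum_{i\in I}e^{-E_{i1}} .
\]
Take $u_0\le c^2/80$. If $v\le u$, the claim gives
\begin{equation}\label{eq:XX}
u^2\ge\sum_{j\in J}M_{1j}\sum_{i\in I}M_{i1}\ge e^{-2C-1}M_{11}\,e^{E_{11}}XX'/\nu .
\end{equation}
For $0\le y\le1/T$ we have $1-\E\exp(-e^{y-E_{1j}})\ge T\int_0^y(1-e^{-z})\,dz\ge T(y-1)$. Therefore
\[
\PP(X\le\nu e^{-y})\le e^\nu\,\E\exp(-e^yX)\le e^{2\nu-(1-10\eta)\nu y}.
\]
For $y>1/T$ this probability is zero, because $X\ge|J|e^{-1/T}\ge\nu e^{-1/T}$.

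Let $\alpha=(1-11\eta)\nu\ge\nu/2$. Integrating the tail bound gives $\E(\nu/X)^\alpha\le1+e^{2\nu}/\eta$, and the same holds for $X'$. Also $\E e^{-\alpha E_{11}}\le T/\alpha\le2/n$. The variables $X$, $X'$ and $E_{11}$ are conditionally independent. By \eqref{eq:XX} and Markov's inequality,
\[
n\,\PP(v\le u\mid\text{minor})\le(C_2u^2/\nu)^\alpha\le e^{-(1-\zeta)\nu\lambda}
\]
once $\lambda$ is large. Irregular minors add at most $n\cdot n^{-3}$ to $\E\varphi(u)$. This proves (a).\qed

\subsection{Proof of Part (b)}

Here $\nu\lambda\le\frac1{10}\ln n$. In particular $T\le(\ln n)/n$ and $u\ge n^{-1/20}$.

\paragraph{A deterministic inequality.} With sums over the minor, put
\begin{align*}
R&=\sum_je^{-g_j-E_{1j}}=\nu e^{-f_1}\sum_jM_{1j}e^{\omega_j},\\
R'&=\sum_ie^{f_i-E_{i1}}=\nu e^{g_1}\sum_iM_{i1}e^{-\omega_i}.
\end{align*}
By \eqref{eq:margins},
\[
\sum_jM_{1j}\omega_j-\sum_iM_{i1}\omega_i=\sum_{i,j}(M-M')_{ij}(\omega_i-\omega_j)\ge0 .
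\]
Jensen's inequality now gives $RR'\ge\nu^2e^{g_1-f_1}v^2$. Since $M_{11}\le1$, it follows that
\begin{equation}\label{eq:plant}
v^2\le e^{E_{11}}RR'/\nu .
\end{equation}

\paragraph{The mean.} Condition on a regular minor and put $y=\lambda/2+\ln32$. Consider the event that
\[
E_{11}\le1,\qquad E_{1j}\ge y+(-g_j)_+\ \ (j\ne1),\qquad E_{i1}\ge y+(f_i)_+\ \ (i\ne1).
\]
By (R4), all these thresholds are $o(1/T)$. By (R3), the event has probability at least
\[
T\exp\big(-(1+\eta)\nu(2y+C'+2\eta\ln\nu)\big).
\]
Given the event, $R$ and $R'$ are independent, and each has mean at most $2\nu e^{-y}=u\sqrt\nu/16$. With conditional probability at least $1/4$, both are at most $u\sqrt\nu/8$. Then \eqref{eq:plant} gives $v\le u/4$. Since $\ln\nu\le\lambda$ and $\lambda$ is large,
\[
\E\varphi(u/4)\ge p:=e^{-(1+4\eta)\nu\lambda}\ge n^{-1/8}.
\]

\paragraph{From the mean to high probability.} Let $\mathcal A$ be the set of $n\times n$ cost arrays that satisfy (R4) and $\varphi(u/4)\ge p/2$. Since $\varphi\le1$, we have $\PP(\mathcal A)\ge p/2-n^{-3}\ge1/n$.

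Let $Z$ be the least number of rows that must be changed to reach $\mathcal A$. McDiarmid's inequality \cite{mcd} bounds each of $\PP(Z\ge\E Z+s)$ and $\PP(Z\le\E Z-s)$ by $e^{-2s^2/n}$. The second bound gives $\E Z\le\sqrt{n\ln n}$. The first then gives $Z\le r:=2\sqrt{n\ln n}$ with probability at least $1-n^{-2}$.

So with probability at least $1-2n^{-2}$, our array satisfies (R4) and agrees with an array in $\mathcal A$ outside a set $I_0$ of at most $r$ rows. Let $\hat M$ be the scaling of that array. Let $\hat\omega$ be the difference between the potentials of $M$ and $\hat M$, so that $|\hat\omega|\le2\ln^4n$. The two matrices have the same margins, so
\begin{align*}
\sum_{i\notin I_0}\sum_j\Big(\sqrt{M_{ij}}-\sqrt{\hat M_{ij}}\Big)^2
&\le\sum_{i\notin I_0}\sum_j(M-\hat M)_{ij}(\hat\omega_i-\hat\omega_j)\\
&=\sum_{i\in I_0}\sum_j(M-\hat M)_{ij}\,\hat\omega_j\ \le\ 4r\ln^4n .
\end{align*}
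Suppose that a row $i\notin I_0$ has $\hat M_{ij}\ge1-u/4$ and $M_{ij}<1-u$ for some $j$. By the triangle inequality in $\ell^2$, its other entries contribute at least $(\sqrt u-\sqrt u/2)^2=u/4$ to the left side. Therefore
\[
\varphi(u)\ge\frac p2-\frac rn-\frac{16r\ln^4n}{un}\ge\frac p4\ge e^{-(1+\zeta)\nu\lambda}.
\]
This proves (b).\qed

\end{appendices}

\end{document}
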